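\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\thetahat}{\hat\theta}
\newcommand{\betahat}{\hat\beta}
\newcommand{\Xhat}{\hat X}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Efficient Estimation\\ for Staggered Rollout Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roth and Sant'Anna showed that when treatment start dates are randomly assigned, a
feasible adjustment for pre-treatment outcomes is asymptotically normal and as precise
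as the best linear adjustment. Their argument relies on the combinatorial central limit
theorem. We prove their theorem from first principles, under the same assumptions. The
proof rests on one identity, obtained by leaving a unit out of the estimator and
swapping its start date with that of another unit. Evaluated at the functions $1$, $x$
and $e^{\iota ux}$, the identity gives unbiasedness, the exact variance, and asymptotic
normality.
\end{abstract}

\section{Introduction}

Many programs reach their participants in waves, and sometimes a lottery decides who is
in which wave. Comparisons of means across waves are then unbiased for causal effects,
and the role of pre-treatment outcomes is to reduce noise. With two periods, for
instance, one may subtract $\beta$ times the pre-treatment gap between two groups from
their post-treatment gap. Difference-in-differences (DiD) sets $\beta=1$, but the best
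$\beta$ depends on how persistent the outcome is.

\citet[henceforth RS]{RS} develop this idea for general staggered rollouts in a finite
population. Their main theorem has two parts. The first identifies the
variance-minimizing ``oracle'' coefficient $\beta^*$ (their Proposition 2.1). The second
shows that the estimator with an estimated coefficient is asymptotically normal, with
the oracle's variance (their Proposition 2.2). The proofs in RS are brief because they
import a covariance formula, a law of large numbers and a central limit theorem from
\citet{LD}. The difficulty lies in the last of these: cohort sizes are fixed, so the
assignments of different units are dependent.

In this paper, we prove both parts without importing any of the three results. After
centering, the error of a linear estimator is the trace $W=\sum_i b_{ii}$ of a matrix
whose rows and columns sum to zero. Here $b_{ij}$ is what unit $i$ would contribute if
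it had the start date of unit $j$. Swapping the dates of $i$ and $j$ does not change the
distribution of the assignment, so for any function $h$,
\begin{equation}\label{eq:swap}
\E\big[\,b_{ii}\,h(W-b_{jj})\,\big]
=\E\big[\,b_{ij}\,h(W+b_{ij}-b_{ii}-b_{jj})\,\big].
\end{equation}
Now sum over $i$ and $j$, and expand the right side around $W$. The coefficient on
$h(W)$ is zero. The coefficient on $h'(W)$ is $\sum_{i,j}b_{ij}^2$, which takes
\emph{the same value under every assignment}. For linear $h$ this is the variance
formula, and for exponential $h$ it is, up to a small remainder, the differential
equation of the normal characteristic function. The only outside results we use are
Chebyshev's inequality, the continuous mapping theorem, Slutsky's lemma and L\'evy's
continuity theorem.

\paragraph{Related Literature.}
Propositions \ref{prop:oracle} and \ref{prop:plugin} below are due to RS, who extend the
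analysis of covariate adjustment in \citet{Lin}. We follow RS in passing from linear
statistics to the plug-in estimator by Slutsky's lemma. Our Lemma \ref{lem:linear} is a
scalar version of Theorems 3 and 5 of \citet{LD}, and the consistency of sample
covariances is their Proposition 3. Our contribution is the proof of the underlying
limit theorem together with its variance formula.

There are several earlier routes to that limit theorem. \citet{LD} deduce it from
\citet{Fraser}, a vector form of the theorem that \citet{Hoeffding} proved by computing
moments of all orders. The method of \citet{Hajek60,Hajek61} couples the design to
independent assignments, bounds the discrepancy in mean square, and then appeals to the
Lindeberg--Feller theorem. Our proof uses only the first two moments of $W$, and it
needs neither an auxiliary design nor a central limit theorem for independent variables.

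The closest work uses the method of \citet{Stein}, to which our argument belongs.
Transpositions are a standard tool there \citep{HoChen,Bolthausen,ChenFang}. So is the
deletion of summands; see the couplings in \citet[Section 4.1]{ChenRollin}. Working with
a differential equation for the characteristic function is an idea of
\citet{Tikhomirov}, and \citet{Roos} combines such an equation with transpositions to
treat Hoeffding's statistic. To our knowledge, what is new here is the particular
identity (\ref{eq:swap}) and the use of its non-random first-order coefficient. The
papers just cited obtain Berry--Esseen bounds, which we do not. However, the step that
(\ref{eq:swap}) eliminates arises in the usual transposition arguments even when only a
limit is wanted; see Remark \ref{rem:compare}.

\section{Model and Theoretical Results}

We use the setting and notation of RS. Complete proofs are in Appendix \ref{app:proofs}.

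\subsection{Model}

Units $i=1,\dots,N$, with $N\ge2$, are followed over periods $t=1,\dots,T$. Unit $i$
starts treatment at date $G_i\in\G\subseteq\{1,\dots,T,\infty\}$, and we write
$D_{ig}=1[G_i=g]$. Its outcome path under start date $g$ is a non-random vector
$Y_i(g)=(Y_{i1}(g),\dots,Y_{iT}(g))'$, and the researcher sees $Y_i=Y_i(G_i)$. The
cohort sizes $N_g\ge1$ are also non-random.

\begin{asm}[Random treatment timing]\label{asm:random}
The vector $G=(G_1,\dots,G_N)'$ is uniformly distributed over the vectors in which each
$g\in\G$ appears $N_g$ times.
\end{asm}

\begin{asm}[No anticipation]\label{asm:noant}
$Y_{it}(g)=Y_{it}(g')$ for every unit $i$ whenever $t<\min(g,g')$.
\end{asm}

\paragraph{Notation.}
For non-random scalars or vectors $Z_1,\dots,Z_N$, let $\E_f[Z_i]=N^{-1}\sum_iZ_i$,
$\dot Z_i=Z_i-\E_f[Z_i]$, and $\Var_f[Z_i]=(N-1)^{-1}\sum_i\dot Z_i\dot Z_i'$. Put
$S_{gg'}=(N-1)^{-1}\sum_i\dot Y_i(g)\dot Y_i(g')'$ and $S_g=S_{gg}$. Without a
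subscript, $\E$ and $\Var$ refer to the distribution of $G$. The imaginary unit is
$\iota$.

\subsection{Target Parameters}

Let $\tau_{t,gg'}=\E_f[Y_{it}(g)-Y_{it}(g')]$. The target is
$\theta=\sum_{t,g,g'}w_{t,gg'}\tau_{t,gg'}$ for arbitrary real weights $w_{t,gg'}$.
Collecting terms by cohort gives $1\times T$ matrices $A_{\theta,g}$ such that
\[
\theta=\E_f[\theta_i],\qquad \theta_i=\sum_gA_{\theta,g}Y_i(g).
\]
We write $S_\theta=\Var_f[\theta_i]=\sum_{g,g'}A_{\theta,g}S_{gg'}A_{\theta,g'}'$.

\subsection{Class of Estimators Considered}

Let $\bar Y_g=N_g^{-1}\sum_iD_{ig}Y_i$, with entries $\bar Y_{tg}$. The estimators are
\[
\thetahat_\beta=\thetahat_0-\Xhat'\beta,\qquad
\thetahat_0=\sum_gA_{\theta,g}\bar Y_g,\qquad
\Xhat=\sum_gA_{0,g}\bar Y_g,\qquad \beta\in\R^M.
\]
The $M\times T$ matrices $A_{0,g}$ are such that each entry of $\Xhat$ is a linear
combination of differences $\bar Y_{tg}-\bar Y_{tg'}$ with $t<\min(g,g')$. Assumption
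\ref{asm:noant} therefore implies
\begin{equation}\label{eq:placebo}
\sum_gA_{0,g}Y_i(g)=0\quad\text{for every }i,
\end{equation}
and it is used in no other way.

\begin{example}[Two periods]
Take $T=2$, $\G=\{2,\infty\}$, $\thetahat_0=\bar Y_{22}-\bar Y_{2\infty}$ and
$\Xhat=\bar Y_{12}-\bar Y_{1\infty}$. The target is $\tau_{2,2\infty}$, and
$\thetahat_1$ is the DiD estimator.
\end{example}

Each $\thetahat_\beta$ is a sum of cohort means of scalar outcomes. The following lemma
contains all that we need to know about such sums.

\begin{lem}[Sums of cohort means]\label{lem:linear}
Suppose Assumption \ref{asm:random} holds. For non-random real numbers $Z_i(g)$, let
$L=\sum_gN_g^{-1}\sum_iD_{ig}Z_i(g)$.
\begin{enumerate}
\item[(a)] $\E[L]=\E_f[\sum_gZ_i(g)]$ and
$\Var[L]=\sum_gN_g^{-1}\Var_f[Z_i(g)]-N^{-1}\Var_f[\sum_gZ_i(g)]$.
\item[(b)] Consider a sequence of populations with $\G$ fixed and $N\to\infty$. If
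$N_g/N\to p_g>0$ for all $g$, $\max_{i,g}\dot Z_i(g)^2/N\to0$, and
$N\Var[L]\to\sigma^2\in[0,\infty)$, then
$\sqrt N(L-\E[L])\to_d\mathcal N(0,\sigma^2)$.
\end{enumerate}
\end{lem}

\begin{Remark}[Comparison to earlier transposition arguments]\label{rem:compare}
Swapping the dates of $i$ and $j$ changes $W$ by
$\Delta_{ij}=b_{ij}+b_{ji}-b_{ii}-b_{jj}$. The usual exchangeable pair produces the
coefficient $\frac14\sum_{i,j}\Delta_{ij}^2$ on $h'(W)$. Applying the swap to
$b_{ii}h(W)$ produces $\sum_{i,j}b_{ij}^2+\sum_{i,j}b_{ij}b_{ji}$. Both coefficients are
random, so a second argument must justify replacing them by a constant, either by
bounding their fluctuations or by making further transpositions. In \citet[Lemma
3.1]{Roos}, for example, this step is the source of the sums over triples and quadruples
of indices. In (\ref{eq:swap}), unit $j$ is removed before the swap, so $b_{ji}$ never
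appears and the second argument is unnecessary. The separate calculation of $\Var[W]$
from pairwise assignment probabilities is unnecessary as well.
\end{Remark}

\subsection{Efficient ``Oracle'' Estimation}

The finite-sample part of the theorem follows from Lemma \ref{lem:linear}(a). Define
\[
V_{\thetahat_0}=\sum_g\frac{A_{\theta,g}S_gA_{\theta,g}'}{N_g}-\frac{S_\theta}{N},\qquad
V_{\Xhat,\thetahat_0}=\sum_g\frac{A_{0,g}S_gA_{\theta,g}'}{N_g},\qquad
V_{\Xhat}=\sum_g\frac{A_{0,g}S_gA_{0,g}'}{N_g}.
\]

\begin{prop}[RS, Lemma 2.1 and Proposition 2.1]\label{prop:oracle}
Let Assumptions \ref{asm:random} and \ref{asm:noant} hold. Every $\thetahat_\beta$ has
mean $\theta$. The variances of $\thetahat_0$ and $\Xhat$ are $V_{\thetahat_0}$ and
$V_{\Xhat}$, and their covariance is $V_{\Xhat,\thetahat_0}$. If $V_{\Xhat}$ is positive
definite, then $\beta^*=V_{\Xhat}^{-1}V_{\Xhat,\thetahat_0}$ is the unique minimizer of
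$\Var[\thetahat_\beta]$, and\footnote{The arXiv text of RS prints $V_{\Xhat}^{-1}$ in
place of $V_{\Xhat}$ in this formula. The expression here agrees with the one in their
proof of Proposition 2.2.}
\[
\Var[\thetahat_{\beta^*}]=V_{\thetahat_0}-(\beta^*)'V_{\Xhat}\beta^*.
\]
\end{prop}

As in RS, we take $V_{\Xhat}$ to be positive definite from now on, so that $\beta^*$ is
defined.

\begin{examplecont}
Let $\beta_g$ be the population slope of $Y_{i2}(g)$ on the first-period outcome. Then
$\beta^*=(N_\infty\beta_2+N_2\beta_\infty)/N$, which is the adjustment of \citet{Lin}.
\end{examplecont}

\subsection{Properties of the plug-in estimator}

\subsubsection{Definition of the plug-in estimator}

For $N_g\ge2$, let
$\hat S_g=(N_g-1)^{-1}\sum_iD_{ig}(Y_i-\bar Y_g)(Y_i-\bar Y_g)'$. Substituting
$\hat S_g$ for $S_g$ in $V_{\Xhat}$ and $V_{\Xhat,\thetahat_0}$ gives $\hat V_{\Xhat}$
and $\hat V_{\Xhat,\thetahat_0}$. The plug-in estimator is $\thetahat_{\betahat^*}$,
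where $\betahat^*=\hat V_{\Xhat}^{-1}\hat V_{\Xhat,\thetahat_0}$. We set $\betahat^*=0$
if $\hat V_{\Xhat}$ is singular, an event whose probability will tend to zero.

\subsubsection{Asymptotic properties of the plug-in estimator}

Limits are taken along a sequence of populations with $N\to\infty$, holding fixed $T$,
$\G$, $M$ and the matrices $A_{\theta,g}$, $A_{0,g}$. (Remark \ref{rem:weights} lets the
matrices vary.) The regularity conditions are exactly those of RS.

\begin{asm}\label{asm:reg}
For all $g,g'\in\G$:
\begin{enumerate}
\item[(i)] $N_g/N\to p_g\in(0,1)$;
\item[(ii)] $S_{gg'}$ converges, and the limit $S_g^*$ of $S_g$ is positive definite;
\item[(iii)] $\max_i\|\dot Y_i(g)\|^2/N\to0$.
\end{enumerate}
\end{asm}

\begin{prop}[RS, Proposition 2.2]\label{prop:plugin}
Let Assumptions \ref{asm:random}--\ref{asm:reg} hold. Then
$\sigma_*^2=\lim N\Var[\thetahat_{\beta^*}]$ exists, and
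\[
\sqrt N(\thetahat_{\betahat^*}-\theta)\to_d\mathcal N(0,\sigma_*^2).
\]
\end{prop}

The proof never divides by the variance of the estimator, so it covers the degenerate
case $\sigma_*^2=0$.

\subsection{Implications and extensions}

\begin{Remark}[Existing estimators]
For a fixed $\beta$, such as the DiD choice $\beta=1$, Step 2 of the proof of
Proposition \ref{prop:plugin} applies with $\beta$ in place of $\beta^*$. Thus
$\sqrt N(\thetahat_\beta-\theta)$ has a centered normal limit with variance
$\lim N\Var[\thetahat_\beta]\ge\sigma_*^2$. This is the sense in which the plug-in
estimator weakly dominates every member of the class.
\end{Remark}

\begin{Remark}[Inference]
The Neyman-style variance estimator of RS is
\[
\hat\sigma_*^2=N\Big(\sum_gN_g^{-1}A_{\theta,g}\hat S_gA_{\theta,g}'
-(\betahat^*)'\hat V_{\Xhat}\betahat^*\Big).
\]
Steps 1 and 3 of the same proof give $\hat\sigma_*^2\to_p\sigma_*^2+\lim S_\theta$,
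which is their Lemma 2.2. RS also study a refined variance estimator and randomization
tests, which we do not revisit.
\end{Remark}

\begin{Remark}[Weights that vary with the population]\label{rem:weights}
Many estimands weight cohorts by their size. The normal limit in Proposition
\ref{prop:plugin} holds for varying matrices too, provided the $A_{\theta,g}$ are
bounded and the limit $\sigma_*^2$ exists. To see this, note that
$C=\sum_gA_{0,g}A_{0,g}'$ is positive definite because $V_{\Xhat}$ is. Replacing $\Xhat$
by $C^{-1/2}\Xhat$ changes neither $\thetahat_{\beta^*}$ nor $\thetahat_{\betahat^*}$,
so we may assume $C=I$. Every subsequence then has a further subsequence along which all
the matrices converge, and the limits of the $A_{0,g}'$ have no common null vector.
These are the only properties of fixed matrices that the proof uses. The normal limit
therefore holds along the further subsequence, and hence along the whole sequence.
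\end{Remark}

\section{Conclusion}

The efficiency theorem of Roth and Sant'Anna follows from the invariance of the design
under an exchange of two start dates. If one of the two units is first left out, that
invariance becomes an identity whose first-order coefficient is constant. The identity
yields the variance formula, which determines the oracle coefficient and shows that it
can be estimated. It also yields the normal limit.

\begin{thebibliography}{99}\small

\bibitem[Bolthausen(1984)]{Bolthausen}
Bolthausen, E. (1984). ``An Estimate of the Remainder in a Combinatorial Central Limit
Theorem,'' \emph{Z. Wahrsch. Verw. Gebiete}, 66, 379--386.

\bibitem[Chen and Fang(2015)]{ChenFang}
Chen, L. H. Y. and X. Fang (2015). ``On the Error Bound in a Combinatorial Central Limit
Theorem,'' \emph{Bernoulli}, 21, 335--359.

\bibitem[Chen and R\"ollin(2010)]{ChenRollin}
Chen, L. H. Y. and A. R\"ollin (2010). ``Stein Couplings for Normal Approximation,''
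arXiv:1003.6039.

\bibitem[Fraser(1956)]{Fraser}
Fraser, D. A. S. (1956). ``A Vector Form of the Wald--Wolfowitz--Hoeffding Theorem,''
\emph{Annals of Mathematical Statistics}, 27, 540--543.

\bibitem[H\'ajek(1960)]{Hajek60}
H\'ajek, J. (1960). ``Limiting Distributions in Simple Random Sampling from a Finite
Population,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5, 361--374.

\bibitem[H\'ajek(1961)]{Hajek61}
H\'ajek, J. (1961). ``Some Extensions of the Wald--Wolfowitz--Noether Theorem,''
\emph{Annals of Mathematical Statistics}, 32, 506--523.

\bibitem[Ho and Chen(1978)]{HoChen}
Ho, S.-T. and L. H. Y. Chen (1978). ``An $L_p$ Bound for the Remainder in a
Combinatorial Central Limit Theorem,'' \emph{Annals of Probability}, 6, 231--249.

\bibitem[Hoeffding(1951)]{Hoeffding}
Hoeffding, W. (1951). ``A Combinatorial Central Limit Theorem,'' \emph{Annals of
Mathematical Statistics}, 22, 558--566.

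\bibitem[Li and Ding(2017)]{LD}
Li, X. and P. Ding (2017). ``General Forms of Finite Population Central Limit Theorems
with Applications to Causal Inference,'' \emph{Journal of the American Statistical
Association}, 112, 1759--1769.

\bibitem[Lin(2013)]{Lin}
Lin, W. (2013). ``Agnostic Notes on Regression Adjustments to Experimental Data:
Reexamining Freedman's Critique,'' \emph{Annals of Applied Statistics}, 7, 295--318.

\bibitem[Roos(2022)]{Roos}
Roos, B. (2022). ``On the Accuracy in a Combinatorial Central Limit Theorem: The
Characteristic Function Method,'' \emph{Teor. Veroyatnost. i Primenen.}, 67, 150--175.
Numbering as in arXiv:2004.11739.

\bibitem[Roth and Sant'Anna(2023)]{RS}
Roth, J. and P. H. C. Sant'Anna (2023). ``Efficient Estimation for Staggered Rollout
Designs,'' \emph{Journal of Political Economy Microeconomics}, 1, 669--709. Numbering as
in arXiv:2102.01291.

\bibitem[Stein(1972)]{Stein}
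Stein, C. (1972). ``A Bound for the Error in the Normal Approximation to the
Distribution of a Sum of Dependent Random Variables,'' \emph{Proc. Sixth Berkeley Symp.
Math. Statist. Probab.}, 2, 583--602.

\bibitem[Tikhomirov(1980)]{Tikhomirov}
Tikhomirov, A. N. (1980). ``On the Convergence Rate in the Central Limit Theorem for
Weakly Dependent Random Variables,'' \emph{Theory of Probability and Its Applications},
25, 790--809.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:linear}}
We first treat arrays that are centered across both units and cohorts.

\begin{lem}\label{lem:swap}
Suppose Assumption \ref{asm:random} holds. Let $a_i(g)$ be non-random real numbers with
$\sum_ia_i(g)=0$ for each $g$ and $\sum_gN_ga_i(g)=0$ for each $i$. Put
\[
W=\sum_ia_i(G_i),\qquad v=\frac1N\sum_{i,g}N_ga_i(g)^2,\qquad
\delta=\max_{i,g}|a_i(g)|.
\]
Then $\E[W]=0$, $\E[W^2]=Nv/(N-1)$, and $\varphi(u)=\E[e^{\iota uW}]$ satisfies
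\[
|\varphi(u)-e^{-vu^2/2}|\le\delta\big(\sqrt v\,u^2+2v|u|^3\big)
\quad\text{for all }u\in\R.
\]
\end{lem}

\begin{proof}
Let $b_{ij}=a_i(G_j)$ and $d_{ij}=b_{ij}-b_{ii}-b_{jj}$. Under every assignment, the
rows and columns of $(b_{ij})$ sum to zero, and so
\begin{equation}\label{eq:constant}
\sum_{i,j}b_{ij}=0,\qquad\sum_{i,j}b_{ij}d_{ij}=\sum_{i,j}b_{ij}^2=Nv.
\end{equation}
Swapping $G_i$ and $G_j$ turns $b_{ii}$ into $b_{ij}$, and it turns
$W-b_{jj}=\sum_{k\ne j}a_k(G_k)$ into $W+d_{ij}$. (This is also true when $i=j$.) The
swap preserves the distribution of $G$, which proves (\ref{eq:swap}). Summing over all
$i$ and $j$ gives, for any $h:\R\to\mathbb C$,
\begin{equation}\label{eq:summed}
\frac1N\sum_j\E\big[W\,h(W-b_{jj})\big]
=\frac1N\sum_{i,j}\E\big[b_{ij}\,h(W+d_{ij})\big].
\end{equation}

In view of (\ref{eq:constant}), the choice $h(x)=1$ gives $\E[W]=0$, and the choice
$h(x)=x$ gives $(1-1/N)\,\E[W^2]=v$. In particular, $\E|W|\le\sqrt{2v}$.

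Now choose $h(x)=e^{\iota ux}$. Since $|e^{\iota x}-1|\le|x|$, the left side of
(\ref{eq:summed}) is within $\delta\sqrt{2v}\,|u|$ of
$\E[We^{\iota uW}]=-\iota\varphi'(u)$. Since $|e^{\iota x}-1-\iota x|\le x^2/2$,
(\ref{eq:constant}) shows that the right side differs from $\iota uv\varphi(u)$ by at
most
\[
\frac{\delta u^2}{2N}\sum_{i,j}\E[d_{ij}^2]
\le\frac{3\delta u^2}{2N}\sum_{i,j}\E[b_{ij}^2+b_{ii}^2+b_{jj}^2]
=\frac92\,\delta vu^2,
\]
where we used $\sum_i\E[b_{ii}^2]=v$, which holds because $\mathbb P(G_i=g)=N_g/N$.
Hence
\[
|\varphi'(u)+uv\varphi(u)|\le\delta\big(\sqrt{2v}\,|u|+\tfrac92vu^2\big).
\]
Finally, integrating the derivative of $e^{vs^2/2}\varphi(s)$ from $0$ to $u$ gives
\[
\big|\varphi(u)-e^{-vu^2/2}\big|
=\Big|\int_0^ue^{-v(u^2-s^2)/2}\big(\varphi'(s)+sv\varphi(s)\big)\,ds\Big|
\le\delta\big(\sqrt{v/2}\,u^2+\tfrac32v|u|^3\big).\qedhere
\]
\end{proof}

To obtain Lemma \ref{lem:linear}, let $\mu=\E_f[\sum_gZ_i(g)]$, and set
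\[
r_i=\sum_g\dot Z_i(g),\qquad
a_i(g)=\frac1{\sqrt N}\Big(\frac N{N_g}\dot Z_i(g)-r_i\Big).
\]
This array satisfies both centering conditions of Lemma \ref{lem:swap}. Since
$\sum_ir_i=0$, we have $W=\sqrt N(L-\mu)$. Thus $\E[L]=\mu$, and expanding the square
gives
\[
N\Var[L]=\frac1{N-1}\sum_{i,g}N_ga_i(g)^2
=\frac1{N-1}\sum_i\Big(\sum_g\frac N{N_g}\dot Z_i(g)^2-r_i^2\Big),
\]
which is part (a). Under the hypotheses of part (b), $\delta\to0$ and
$v=(N-1)\Var[L]\to\sigma^2$, so $\varphi(u)\to e^{-\sigma^2u^2/2}$ for every $u$. By
L\'evy's continuity theorem, pointwise convergence to the characteristic function of a
law implies convergence in distribution to that law. This proves part (b). \qed

\paragraph{Proof of Proposition \ref{prop:oracle}}
For $\lambda\in\R$ and $x\in\R^M$, apply Lemma \ref{lem:linear}(a) to
$Z_i(g)=(\lambda A_{\theta,g}+x'A_{0,g})Y_i(g)$. Then $L=\lambda\thetahat_0+x'\Xhat$,
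and $\sum_gZ_i(g)=\lambda\theta_i$ by (\ref{eq:placebo}). It follows that
\[
\E[L]=\lambda\theta,\qquad
\Var[L]=\lambda^2V_{\thetahat_0}+2\lambda x'V_{\Xhat,\thetahat_0}+x'V_{\Xhat}x.
\]
As $\lambda$ and $x$ are arbitrary, this identifies the means, variances and covariance.
Setting $(\lambda,x)=(1,-\beta)$ and completing the square,
\[
\Var[\thetahat_\beta]=V_{\thetahat_0}-(\beta^*)'V_{\Xhat}\beta^*
+(\beta-\beta^*)'V_{\Xhat}(\beta-\beta^*),
\]
which proves the remaining claims. \qed

\paragraph{Proof of Proposition \ref{prop:plugin}}
\emph{Step 1: the population quantities converge.} By Assumption \ref{asm:reg}(i) and
(ii), $NV_{\thetahat_0}$, $NV_{\Xhat,\thetahat_0}$ and $NV_{\Xhat}$ have limits. The last
limit is $\sum_gp_g^{-1}A_{0,g}S_g^*A_{0,g}'$. It is positive definite, because each
$S_g^*$ is positive definite and the $A_{0,g}'$ have no common null vector (such a
vector would be a null vector of $V_{\Xhat}$). Hence $\beta^*$ and
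$N\Var[\thetahat_{\beta^*}]$ converge.

\emph{Step 2: the oracle is asymptotically normal.} Take
$Z_i(g)=(A_{\theta,g}-(\beta^*)'A_{0,g})Y_i(g)$, so that $L=\thetahat_{\beta^*}$. Since
$\beta^*$ is bounded, Assumption \ref{asm:reg}(iii) gives
$\max_{i,g}\dot Z_i(g)^2/N\to0$. By Lemma \ref{lem:linear}(b),
$\sqrt N(\thetahat_{\beta^*}-\theta)\to_d\mathcal N(0,\sigma_*^2)$.

\emph{Step 3: the plug-in error is negligible.} We have
$\hat S_g=\frac{N_g}{N_g-1}(Q_g-m_gm_g')$, where
\[
m_g=\frac1{N_g}\sum_iD_{ig}\dot Y_i(g),\qquad
Q_g=\frac1{N_g}\sum_iD_{ig}\dot Y_i(g)\dot Y_i(g)'.
\]
Apply Lemma \ref{lem:linear}(a) to each entry, with $Z_i(g')=0$ for $g'\ne g$. This
shows that $\E[m_g]=0$ and $\E[Q_g]=(1-1/N)S_g$. It also shows that the entries of $m_g$
have variance at most $\tr(S_g)/N_g\to0$, and that those of $Q_g$ have variance at most
\[
\frac1{N_g(N-1)}\sum_i\|\dot Y_i(g)\|^4
\le\frac{\max_i\|\dot Y_i(g)\|^2}{N_g}\,\tr(S_g)\to0.
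\]
By Chebyshev's inequality, $\hat S_g\to_pS_g^*$. By Step 1 and the continuous mapping
theorem, $\hat V_{\Xhat}$ is invertible with probability tending to one and
$\betahat^*-\beta^*\to_p0$. Since $\sqrt N\Xhat$ has mean zero and bounded variance,
\[
\sqrt N(\thetahat_{\betahat^*}-\thetahat_{\beta^*})
=-\sqrt N\Xhat'(\betahat^*-\beta^*)\to_p0.
\]
The proposition now follows from Step 2 and Slutsky's lemma. \qed

\end{document}
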